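\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\E{{\mathbb E}}\def\P{{\mathbb P}}\def\Q{{\mathbb Q}}\def\R{{\mathbb R}}
\def\ES{{\rm ES}}\def\TV{{\rm TV}}\def\KL{{\rm KL}}\def\tr{{\rm tr}}
\def\cost{{\rm cost}}\def\Ik{{\mathfrak I}}\def\Nc{{\mathcal N}}
\def\Jc{{\mathcal J}}\def\Gc{{\mathcal G}}\def\Fc{{\mathcal F}}
\def\Js{{\mathsf J}}\def\1{{\mathbf 1}}\def\eps{\varepsilon}
\def\all{[\![1,n]\!]}

\title{Computation of Expected Shortfall with few launches of the pricer:\\
an $L$-th root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The historical Expected Shortfall is the mean of the $m$ largest of $n$ scenario losses, each known only through simulation. Launching a pricer is slow, so the simulation effort can be reallocated only a few times. We determine what this constraint costs. To an arbitrary pricer, which may use common random numbers with any covariance matrix and any cost structure, we associate an effective number of scenarios $D\in[1,n]$, the value of a semidefinite program. We give a scheme with $L$ launches that certifies the Expected Shortfall of every book with $D^{1/L}$ times the budget of an oracle allocation, up to the factor $L$ and a logarithm. Our main result is the converse. For fixed $m$, for every pricer with Gaussian errors and for every $L$, no strategy improves on the factor $D^{1/L}$ by more than a power of $\log n$. The proof hides one scenario among decoys, for a general subadditive cost, and masks the trace that this scenario leaves on the others by a stable Gaussian perturbation.
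\end{abstract}

\section{Introduction}

Under the Basel rules for market risk, a bank applies $n=253$ historical scenarios to its book and reports the mean of the $m=6$ largest losses. If $\mu=(\mu^i)_{i\le n}$ is the vector of losses and $\mu^{(1)}\ge\dots\ge\mu^{(n)}$ are its ordered entries, this is the Expected Shortfall
\[
\ES(\mu):=\frac1m\sum_{j=1}^m\mu^{(j)}.
\]
For a book of derivatives, each $\mu^i$ is an expectation that has to be computed by Monte Carlo. Most scenarios are far from the worst ones and deserve little effort, but one does not know in advance which they are.

Bouchard, Reghai and Virrion \cite{BRV} single out two features of this problem. The scenarios are priced on common paths, so that the errors are correlated. Moreover, starting the pricer is so expensive that only a small number $L$ of launches is possible, at most four in their tests. They propose an $L$-step elimination scheme, bound its error, and choose the effort by minimizing the bound under a budget constraint. This leaves open the question behind their work: how close can \emph{any} method with $L$ launches come to the allocation that one would use if $\mu$ were known, and how does the answer depend on the correlations?

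The literature on nested simulation \cite{GJ,BDM} studies convergence rates when the scenarios are themselves sampled. Screening procedures with common random numbers, which yield confidence intervals for risk measures, are developed in \cite{LesNS,LanNS}. For the selection of the best of several correlated systems, \cite{FHCX} finds the optimal allocation for two systems and an approximation beyond, and \cite{SBV} gives a sequential algorithm with bounds that are sharp for a class of positively correlated systems. In linear bandits, elimination combined with optimal design gives instance-dependent guarantees with a logarithmic number of rounds \cite{SLM,FJJR,KJKJ}. The cost of a prescribed number of rounds is understood for \emph{independent} arms. It is an iterated logarithm when one compares with the worst case \cite{AAAK,JSXC}, and trade-offs with exponent $1/L$ appear when one compares instance by instance \cite{TZZ,KZ}. These last works are the closest to ours. Their lower bounds use the fact that sampling one arm says nothing about the others. This fails under common random numbers, where a scenario can be learned through its neighbours.

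We answer the question for every pricer. Let $H_\eps(\mu)$ be the oracle cost of the book $\mu$ at accuracy $\eps$. Let $\rho_L$ be the smallest factor for which a single strategy, with $L$ launches and budget $K$, certifies $\ES$ within $\eps$ on all the books with $\rho_LH_\eps(\mu)\le K$, at confidence $1-\delta$. Finally, let $D$ be the cost of giving to all the scenarios at once the precision that each could get from one unit of budget spent for it alone. Theorems \ref{thm:up} and \ref{thm:low} show that, for Gaussian errors,
\begin{equation}\label{eq:main}
\frac{(D/m^3)^{1/L}}{C\,L^{10}(\log n)^5}\;\le\;\rho_L\;\le\;8L\,D^{1/L}\log\frac{2nL}{\delta},
\end{equation}
where $C$ is a universal constant. For fixed $m$ and $\delta$, and up to powers of $\log n$, the price of $L$ launches is thus the $L$-th root of the price of one launch. Covariances and costs enter only through the number $D$. The upper bound needs only finite variances, see Proposition \ref{prop:rob}. To our knowledge, the lower bound is the first one on the number of rounds that is sharp, up to logarithms, for each covariance structure separately.

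The lower bound is the main part of the work. As in \cite{TZZ}, the hard books are pyramids, with fewer scenarios on the levels that are closer to the worst losses. Two new difficulties arise. First, the cost of pricing a set of scenarios is no longer its cardinality. We only use that it is subadditive, and show that this is enough to build levels in which one more scenario can hide. Second, moving one scenario without being noticed requires moving the others with it. We mask this displacement by a Gaussian perturbation whose law hardly changes when a scenario joins a level.

Section \ref{sec:model} describes the model and the oracle cost. Section \ref{sec:up} presents the algorithm, and Section \ref{sec:low} proves the lower bound. In Section \ref{sec:ex} we estimate $D$ in examples, including the test case of \cite{BRV}.

\section{Effort allocation for a known book}\label{sec:model}

We fix $n\ge3$, $1\le m<n$ and $\delta\in(0,1/8]$. A \emph{book} is a vector $\mu\in\R^n$. We write $(e_i)$ for the canonical basis, $\preceq$ for the order of symmetric matrices and $J^+$ for the pseudo-inverse. A matrix indexed by a subset of $\all$ is padded with zeros when it is compared with a larger one. Total variation and relative entropy are denoted by $\TV$ and $\KL$, so that Pinsker's inequality reads $\TV\le\sqrt{\KL/2}$.

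\subsection{Pricers and strategies}

A \emph{pricer} has finitely many modes $\alpha$. One run in mode $\alpha$ costs $\kappa_\alpha>0$ and returns a random vector with mean $A_\alpha\mu$ and invertible covariance $\Sigma_\alpha$. Different runs are independent. We set $M_\alpha:=A_\alpha^\top\Sigma_\alpha^{-1}A_\alpha$ and assume that $\sum_\alpha M_\alpha$ is invertible. This is the usual framework of optimal design, used for Monte Carlo in \cite{SU}.

The setting of \cite{BRV} is the \emph{common paths pricer}. Its modes are the non-empty sets $S\subset\all$. A run evaluates the scenarios of $S$ on one new path, costs $|S|$, and has covariance $\Sigma_{SS}$, where $\Sigma$ is the covariance matrix of the $n$ payoffs. One may equally charge for the generation of the path, let the costs depend on the scenario, or add modes that recycle a path by likelihood ratios.

An effort $(N_\alpha)$ produces the information matrix $J=\sum_\alpha N_\alpha M_\alpha$. Let $\Jc$ be the cone of these matrices for real $N_\alpha\ge0$, and let $\cost(J)$ be the least value of $\sum_\alpha\kappa_\alpha N_\alpha$ among the efforts that produce $J$. This function is subadditive and positively homogeneous, and has compact sublevel sets. If the runs $X$ are Gaussian, the sum of the vectors $A_\alpha^\top\Sigma_\alpha^{-1}X$ is a sufficient statistic, with law
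\begin{equation}\label{eq:Y}
Y\sim\Nc(J\mu,J).
\end{equation}
Except in Section \ref{sec:rob}, we take this as the definition of a \emph{launch}: one chooses $J\in\Jc$, pays $\cost(J)$ and observes \eqref{eq:Y}.

A \emph{strategy} with $L$ launches and budget $K$ chooses each $J_\ell$, $\ell\le L$, as a function of a random seed and of $Y_1,\dots,Y_{\ell-1}$, subject to $\sum_\ell\cost(J_\ell)\le K$. It then returns an interval. It is \emph{valid} if, for every book, this interval contains $\ES(\mu)$ with probability at least $1-\delta$. It is \emph{$\eps$-accurate at $\mu$} if, for this book, the length of the interval is at most $\eps$ with probability at least $1-\delta$.

The precision that $J\succeq0$ gives to scenario $i$ is
\[
p_i(J):=\inf\{h^\top Jh:\ h^i=1\}=\max\{t\ge0:\ J\succeq t\,e_ie_i^\top\}.
\]
If $p_i(J)>0$ for all $i$ in a set $T$, then these $e_i$ lie in the range of $J$, and $(J^+Y)_T$ is an unbiased estimator of $\mu_T$. Its covariance $V=(J^+)_{TT}$ is invertible and satisfies
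\begin{equation}\label{eq:V}
V_{ii}=1/p_i(J),\qquad V^{-1}\preceq J.
\end{equation}
The last inequality holds because $(J^+)^{1/2}V^{-1}(J^+)^{1/2}$ is an orthogonal projection. It shows in particular that passing to a marginal of a Gaussian vector lowers the inverse covariance.

The cost of a vector of precisions $x\in\R_+^n$ is the value of the semidefinite program
\[
\Gamma(x):=\min\{\cost(J):\ J\in\Jc,\ J\succeq x_ie_ie_i^\top\mbox{ for all }i\le n\}.
\]
The map $\Gamma$ is non-decreasing, subadditive and positively homogeneous. We define
\begin{equation}\label{eq:D}
\sigma_i^2:=\Gamma(e_i),\qquad D:=\Gamma\big((\sigma_i^{-2})_{i\le n}\big)\in[1,n].
\end{equation}
For the common paths pricer, $\tr(\Sigma M_S)=|S|$, so that $\cost(J)=\tr(\Sigma J)$ and $\sigma_i^2=\Sigma_{ii}$.

\subsection{The oracle cost}

Someone who knew $\mu$, and only had to certify its Expected Shortfall, would price the worst scenarios with accuracy $\eps$ and the others just well enough to exclude them. This leads to
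\begin{equation}\label{eq:H}
g_i:=\max\{\eps,\ \mu^{(m)}-\mu^i\},\qquad H_\eps(\mu):=\Gamma\big((g_i^{-2})_{i\le n}\big).
\end{equation}
The \emph{price of $L$ launches}, $\rho_L$, is the infimum of the $\rho\ge1$ with the following property: for all $K,\eps>0$, there is a valid strategy with $L$ launches and budget $K$ that is $\eps$-accurate at every $\mu$ with $\rho H_\eps(\mu)\le K$.

The next result justifies the use of $H_\eps$ as a benchmark.

\begin{proposition}\label{prop:H}
Label the scenarios so that $\mu^1\ge\dots\ge\mu^n$. If a valid strategy with budget $K$, and any number of launches, is $\eps$-accurate at $\mu$, then
\[
H_\eps(\mu)\le\frac{48\,m^2K}{\log(1/\delta)}+\frac4{\eps^2}\sum_{i\le m}\sigma_i^2 .
\]
The last term can be dropped if $m=1$, or for the common paths pricer if the $m$ worst scenarios are non-negatively correlated.
\end{proposition}

The last term is of the order of the cost of pricing the $m$ worst scenarios one at a time. The strategy in this statement may be tailored to $\mu$. Conversely, a tailored strategy succeeds with one launch and budget $8\log(2n/\delta)H_\eps(\mu)$, see Remark \ref{rem:oracle}. The proof is the usual change of measure \cite{KCG,FJJR}.

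\begin{proof}[Proof of Proposition \ref{prop:H}]
Set $\lambda:=\frac5{12}\log(1/\delta)$ and $J:=\E_\mu[\sum_\ell J_\ell]/(2\lambda)$, so that $\cost(J)\le K/(2\lambda)$. The relative entropy between the laws of the observations under $\mu$ and $\mu+h$ is $\lambda h^\top Jh$. Under $\mu$, the upper end of the interval is at most $\ES(\mu)+\eps$ with probability at least $3/4$. If $\ES(\mu+h)>\ES(\mu)+\eps$, this has probability at most $\delta$ under $\mu+h$, and the relative entropy is at least $\frac34\log(1/\delta)-\log2\ge\lambda$.

Hence $h^\top Jh<1$ implies $\ES(\mu\pm h)\le\ES(\mu)+\eps$. Testing this on the sets $\{1,\dots,m\}$ and $\{1,\dots,m-1,k\}$, $k>m$, gives
\begin{equation}\label{eq:test}
\Big|\sum_{i\le m}h^i\Big|\le m\eps,\qquad |h^k-h^m|\le2m\eps+\mu^m-\mu^k\le3mg_k .
\end{equation}
Let $J'$ give precision $\eps^{-2}$ to each $i\le m$, at a cost at most $\eps^{-2}\sum_{i\le m}\sigma_i^2$. If $h^\top(9m^2J+J')h<1$, then \eqref{eq:test}, applied to $3mh$, shows that $|h^k|\le2g_k$ for all $k\le n$. Thus $p_k(9m^2J+J')\ge1/(4g_k^2)$, and
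\[
H_\eps(\mu)\le18m^2K/\lambda+4\eps^{-2}\sum_{i\le m}\sigma_i^2.
\]
Finally, \eqref{eq:test} implies $(m\eps)^2J\succeq vv^\top$, where $v=\sum_{i\le m}e_i$. In the two special cases, this gives $(m\eps)^2\cost(J)\ge\sum_{i\le m}\sigma_i^2$. Then $H_\eps(\mu)\le20m^2K/\lambda=48m^2K/\log(1/\delta)$.
\end{proof}

\section{Adaptive algorithm with $L$ launches}\label{sec:up}

\subsection{The algorithm}

As in \cite{BRV}, we price a decreasing sequence of sets $\Ik_0\supset\dots\supset\Ik_{L-1}$. We rank the scenarios by upper confidence bounds, in the spirit of \cite{KTAS}, and we limit the cost of each set rather than its cardinality.

The inputs are $\eps$ and a number $H>0$, which fixes the budget. Set
\[
r:=D^{1/L},\qquad z:=\sqrt{2\log(2nL/\delta)},\qquad
w^i_\ell:=\max\big\{\eps,\ \sigma_i\sqrt{r^{L-\ell}/H}\big\}.
\]
Call a set $\Ik$ \emph{affordable at step $\ell$} if $\Gamma\big(((w^i_\ell)^{-2}\1_{i\in\Ik})_{i\le n}\big)\le rH$. By \eqref{eq:D}, the set $\Ik_0:=\all$ is affordable at step $1$. For $\ell=1,\dots,L$, proceed as follows.
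\begin{enumerate}
\item Launch the cheapest $J_\ell$ such that $p_i(J_\ell)\ge4z^2(w^i_\ell)^{-2}$ for all $i\in\Ik_{\ell-1}$.
\item For $i\in\Ik_{\ell-1}$, let $[l^i,u^i]$ be the interval of length $w^i_\ell$ centered at $(J_\ell^+Y_\ell)^i$. The other scenarios keep their previous intervals.
\item If $\ell<L$, list the $i\in\Ik_{\ell-1}$ with $w^i_\ell>\eps$ by decreasing $u^i$. Let $\Ik_\ell$ be the longest initial segment of this list that is affordable at step $\ell+1$.
\end{enumerate}
At the end, let $\hat S$ consist of $m$ scenarios with the largest $u^i$ among all $n$, and return
\begin{equation}\label{eq:out}
\Big[\frac1m\sum_{i\in\hat S}l^i,\ \frac1m\sum_{i\in\hat S}u^i\Big].
\end{equation}

\subsection{A-priori bound on the cost}

\begin{theorem}\label{thm:up}
This strategy has budget $8LD^{1/L}\log(2nL/\delta)\,H$. It is valid, and it is $\eps$-accurate at every $\mu$ with $H_\eps(\mu)\le H$. In particular, the upper bound in \eqref{eq:main} holds.
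\end{theorem}

The overhead does not depend on $\eps$, on the gaps between the losses, or on the spread of the variances. The first launch brings each precision within a factor $D/r$ of what is needed. Each further launch gains a factor $r$ on all the scenarios that are still in doubt.

\begin{proof}[Proof of Theorem \ref{thm:up}]
Each launch costs at most $4z^2rH$, which gives the budget. Given the past, each new interval fails to contain its $\mu^i$ in its interior with probability at most $2e^{-z^2/2}=\delta/(nL)$. We work on the event, of probability at least $1-\delta$, that this never happens. The interval \eqref{eq:out} then contains $\ES(\mu)$, so the strategy is valid.

Assume now that $H_\eps(\mu)\le H$. Call $i$ \emph{open} if $u^i\ge\mu^{(m)}$ and $u^i-l^i>\eps$. Since $l^i<\mu^i$, an open scenario satisfies
\begin{equation}\label{eq:open}
u^i-l^i>g_i.
\end{equation}
We claim that the scenarios that are open after step $\ell$ all belong to $\Ik_{\ell-1}$. This is clear for $\ell=1$. If it holds for some $\ell<L$, these scenarios form an initial segment of the list in item 3. By \eqref{eq:open}, they satisfy $w^i_{\ell+1}\ge w^i_\ell/\sqrt r>g_i/\sqrt r$. This segment is therefore affordable at step $\ell+1$, and is contained in $\Ik_\ell$. The scenarios outside $\Ik_\ell$ are not open and keep their intervals. This proves the claim for $\ell+1$.

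A scenario that is open after step $L$ would thus satisfy $w^i_L>g_i$. But $H\ge H_\eps(\mu)\ge\sigma_i^2/g_i^2$, so that $w^i_L\le g_i$. Hence none is open. All the elements of $\hat S$ have $u^i\ge\mu^{(m)}$, so their intervals have length at most $\eps$.
\end{proof}

\begin{remark}\label{rem:oracle}
Given $\mu$, use a single launch with the lengths $g_i$ of this book, and return \eqref{eq:out}. This strategy is valid and costs $8\log(2n/\delta)H_\eps(\mu)$. It is $\eps$-accurate at $\mu$, by \eqref{eq:open}.
\end{remark}

\subsection{Bound for non-Gaussian runs}\label{sec:rob}

\begin{proposition}\label{prop:rob}
Assume only that the runs are independent, with means $A_\alpha\mu$ and covariances $\preceq\Sigma_\alpha$, and require integer efforts. The conclusions of Theorem \ref{thm:up} on validity and accuracy can be obtained with $L$ launches and budget
\[
CL\log(nL/\delta)\big(D^{1/L}H+n\max_\alpha\kappa_\alpha\big),
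\]
where $C$ is universal.
\end{proposition}

\begin{proof}
We only change the way the centers of the intervals are computed. Take an effort $(N_\alpha)$ of cost at most $16rH$ that gives the precisions $16(w^i_\ell)^{-2}$ on $\Ik_{\ell-1}$. By \cite{CHS}, for any sum $B=\sum B_\alpha$ of positive semidefinite matrices of size $d$, there are weights $y_\alpha\ge0$, of which $O(d)$ are non-zero, with $B\preceq\sum y_\alpha B_\alpha\preceq2B$. Apply this to the block diagonal matrices $N_\alpha\,{\rm diag}(M_\alpha,\kappa_\alpha)$ and round the $y_\alpha N_\alpha$ up. The new effort has information $J$ at least as large, and costs at most $32rH+O(n\max\kappa_\alpha)$.

The statistic $Y$ has mean $J\mu$ and covariance $\preceq J$. By Chebyshev's inequality, $|(J^+Y)^i-\mu^i|<w^i_\ell/2$ with probability at least $3/4$. Repeat this effort $k$ times within the launch, where $k$ is the first odd integer above $8\log(nL/\delta)$, and take medians. By Hoeffding's inequality, each interval fails with probability at most $e^{-k/8}\le\delta/(nL)$. The rest of the proof of Theorem \ref{thm:up} is unchanged.
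\end{proof}

\begin{remark}
The covariances need only be known roughly. If the $\Sigma_\alpha$ exceed the true ones by a factor of at most $4$, then $H_\eps$ and $D$ increase by a factor of at most $4$. For the common paths pricer, if the whitened payoff vector has a bounded sub-Gaussian norm, twice the empirical covariance of $O(n+\log(1/\delta))$ full paths has this property with probability $1-\delta$ \cite[Theorem 4.6.1]{Ver}. This takes one more launch, whose cost does not depend on $\eps$.
\end{remark}

\section{Lower bound for an arbitrary pricer}\label{sec:low}

\begin{theorem}\label{thm:low}
There is a universal constant $C$ such that the following holds for every pricer and every $L\ge1$. If
\begin{equation}\label{eq:cond}
1\le\rho\le\frac{(D/m^3)^{1/L}}{CL^{10}(\log n)^5},
\end{equation}
then, for every $K>0$, there is $\eps>0$ such that no valid strategy with $L$ launches and budget $K$ is $\eps$-accurate at all the books with $\rho H_\eps(\mu)\le K$. In particular, the lower bound in \eqref{eq:main} holds.
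\end{theorem}

The strategies considered here know the covariances. They may split the budget adaptively, go back to discarded scenarios and use any estimator. Together with Theorem \ref{thm:up}, this determines the number of launches that a given efficiency requires.

\begin{corollary}\label{cor}
Fix $m$ and $\delta$. For $n$ large enough, every pricer and every $\rho\ge(\log n)^3$, the least $L$ such that $\rho_L\le\rho$ satisfies
\[
\frac{\log(D/m^3)}{7\log\rho}\le L\le1+\frac{4\log D}{\log\rho}.
\]
\end{corollary}

\begin{proof}
Let $L':=1+\lfloor4\log D/\log\rho\rfloor$. For $n$ large, we have $L'\le\log n$, $D^{1/L'}\le\rho^{1/4}$ and $8L'\log(2nL'/\delta)\le\rho^{3/4}$. Hence $L\le L'$. The lower bound in \eqref{eq:main} then gives $(D/m^3)^{1/L}\le C(\log n)^{15}\rho\le\rho^7$.
\end{proof}

Let us outline the proof of the theorem. A random scenario $a$ is placed just below or just above the worst losses. Suppose that the first $\ell$ launches cannot distinguish $a$ from a member of level $\ell$ of the pyramid. That level is too expensive to be priced with the accuracy of level $\ell+1$, so the next launch is unlikely to price $a$ with that accuracy. The first $\ell+1$ launches then cannot distinguish $a$ from a member of level $\ell+1$.

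We use the normalized losses $\theta^i:=\mu^i/\sigma_i$. In these coordinates the pricer has the same form, with the same $D$ and with all $\sigma_i$ equal to one. Until the last step of the proof, books, information matrices and $\Gamma$ refer to $\theta$. Set
\[
c(S):=\Gamma(\1_S),\qquad S\subset\all.
\]
This function is non-decreasing and subadditive, with $c(\{i\})=1$ and $c(\all)=D$. Since $x\mapsto\Gamma(|x|)$ is a norm, there is $y\in\R^n$ with $\sum y_i=D$ and $y\cdot x\le\Gamma(|x|)$ for all $x$. Taking for $x$ the signs of $y$ shows that $y\ge0$. Thus $\pi:=y/D$ is a probability, and
\begin{equation}\label{eq:pi}
\pi(S)\le c(S)/D\quad\mbox{for all }S\subset\all.
\end{equation}
From now on, $a$ has law $\pi$ and is independent of the random sets that we construct. We set
\[
\gamma:=\frac1{100L},\quad \bar\jmath:=\Big\lceil\log_2\frac n\gamma\Big\rceil,\quad
\Lambda_1:=1+\frac{7\bar\jmath(\log n)^2}{\gamma^4},\quad
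\Lambda_2:=\frac{12(\bar\jmath+1)\Lambda_1}{\gamma^2}.
\]

\subsection{Hiding a scenario among decoys}

For $\phi\ge1$, a \emph{$\phi$-guess} is a map $B$ from subsets to subsets of $\all$, which may use independent randomness, such that $c(B(\cdot))\le\phi$. We look for a random set $S$, of cost not much above $\phi$, such that no $\phi$-guess finds $a$ in $S\cup\{a\}$. The first lemma says that the scenarios which a guess can find are cheap to use as decoys.

\begin{lemma}\label{lem:cover}
Let $S$ be a random set whose indicators $\1_{i\in S}$ are independent. Let $B$ be a $\phi$-guess and $G:=\{i:\P[i\in B(S\cup\{i\})]\ge\gamma\}$. Then
\[
\E[c(S\cap G)]\le7\gamma^{-3}(\log n)^2\phi .
\]
\end{lemma}

The entropy estimate in the proof is Shearer's inequality, used as in \cite{GLSS}.

\begin{proof}
Set $\eta:=\gamma^2/(2\log n)$. Let $R$ contain each index independently with probability $\eta$. Let $S'$ be obtained from $S$ by keeping the indicators in $R$ and resampling the others. Then $S'$ has the law of $S$. Fix $i\in G$ and consider the event
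\[
E:=\big\{\P[i\in B(S'\cup\{i\})\,|\,S]<\gamma/2\big\}.
\]
We claim that $\P[E]\le1/n$, and may assume that $\P[E]>0$. The law of $S$ given $E$ has relative entropy $\log(1/\P[E])$ with respect to the law of $S$. Write this number as $\sum_kd_k$ by the chain rule, revealing the indicators in their natural order. The reference law is a product, so by convexity the $k$-th term can only decrease if one conditions on fewer indicators. The marginal on a fixed set $R$ therefore has relative entropy at most $\sum_{k\in R}d_k$. Averaging over $R$, the law of $S'$ given $E$ has relative entropy at most $\eta\log(1/\P[E])$.

On the other hand, conditioning on $E$ lowers the probability of $\{i\in B(S'\cup\{i\})\}$ by at least $\gamma/2$. Pinsker's inequality gives $\gamma^2/4\le\frac\eta2\log(1/\P[E])$, which is the claim.

Given $S$, the indicators of $S'$ are independent. On $E^c\cap\{i\in S\}$, we thus have $\P[i\in B(S')\,|\,S]\ge\eta\gamma/2$. Draw $k:=\lceil4\gamma^{-3}(\log n)^2\rceil$ copies of $B(S')$, independently given $S$. Each $i\in G$ belongs to $S$ and is missed by all the copies with probability at most $1/n+e^{-k\eta\gamma/2}\le2/n$. By subadditivity, $\E[c(S\cap G)]\le k\phi+2$.
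\end{proof}

For $\nu\in\R_+^n$, let $S[\nu]$ contain each $i$ independently with probability $1-e^{-\nu_i}$. The union of independent copies of $S[\nu]$ and $S[\nu']$ has the law of $S[\nu+\nu']$. We choose $\nu$ by repeated doubling, as in Clarkson's reweighting method \cite{Cla}.

\begin{lemma}\label{lem:hide}
Let $1\le\phi\le\gamma D/\Lambda_1$. There are integers $j_i\in[\![0,\bar\jmath]\!]$ such that $\nu_i:=2^{j_i}\pi_i$ satisfies
\[
\E[c(S[\nu])]\le\Lambda_1\phi\qquad\mbox{and}\qquad\P[a\in B(S[\nu]\cup\{a\})]\le5\gamma\ \mbox{ for every $\phi$-guess }B.
\]
\end{lemma}

\begin{proof}
Start from $j_i=0$, for which $\E[c(S[\nu])]\le\sum_i\pi_i=1$. As long as some $\phi$-guess succeeds with probability above $5\gamma$, take the set $G$ that Lemma \ref{lem:cover} associates to it. It satisfies $\pi(G)\ge4\gamma$. Increase $j_i$ by one for all $i\in G$ with $j_i<\bar\jmath$. By Lemma \ref{lem:cover}, such an update adds at most $7\gamma^{-3}(\log n)^2\phi$ to $\E[c(S[\nu])]$.

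We show by induction that each update increases $\sum_i\pi_ij_i$ by at least $\gamma$. Suppose that all the previous updates did so. Since this sum is at most $\bar\jmath$, there were at most $\bar\jmath/\gamma$ of them, and currently $\E[c(S[\nu])]\le\Lambda_1\phi$. Consider the scenarios with $j_i=\bar\jmath$. Those with $\pi_i<\gamma/n$ have total mass at most $\gamma$. The others have $\nu_i\ge1$, and so belong to $S[\nu]$ with probability at least $1/2$. By \eqref{eq:pi}, their mass is at most $2\E[\pi(S[\nu])]\le2\Lambda_1\phi/D\le2\gamma$. The update therefore affects a mass at least $\gamma$.

The procedure thus stops after at most $\bar\jmath/\gamma$ updates, and both conclusions hold when it stops.
\end{proof}

\subsection{A stable Gaussian perturbation}

If the losses of the decoys were known exactly, they could serve as control variates for $a$. We therefore make them random, with at least as much uncertainty as a cheap launch would leave. Their law must also be almost insensitive to the arrival of $a$. We obtain this by regularization, a device familiar from learning theory \cite{BE}.

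\begin{proposition}\label{prop:level}
Let $1\le\phi\le D/\Lambda_2$. There exist a random set $S$ and, for each $T\subset\all$, a non-degenerate centered Gaussian law $\Gc(T)$ on $\R^T$ and a matrix $\Js(T)\in\Jc$, such that:
\begin{enumerate}
\item[\rm(i)] $\P[a\in B(S\cup\{a\})]\le5\gamma$ for every $\phi$-guess $B$;
\item[\rm(ii)] $\Gc(T)$ has variances at most $2$ and inverse covariance $\preceq\Js(T)$;
\item[\rm(iii)] $c(S)$, $\cost(\Js(S))$ and $\cost(\Js(S\cup\{a\}))$ have expectations at most $\Lambda_2\phi$;
\item[\rm(iv)] $\E\big[\1_{a\notin S}\,\TV\big(\Gc(S\cup\{a\}),\ \Gc(S)\otimes\Nc(0,1)\big)\big]\le2\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $(j_i)$ and $\nu$ from Lemma \ref{lem:hide}. Set $U_j:=\{i:j_i=j\}$ and $\lambda:=\gamma^4/(2(\bar\jmath+1)\Lambda_1\phi)$.

\emph{1. The laws.} For $T\subset U_j$, let $F_j(T)$ be the minimum of
\[
-\log\det Q+2^j\lambda\,\cost(J)
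\]
over $J\in\Jc$ and the positive definite matrices $Q$ indexed by $T$ such that
\begin{equation}\label{eq:constr}
Q\preceq I,\qquad Q\preceq J,\qquad (Q^{-1})_{ii}\le1+\gamma^2\ \mbox{ for }i\in T,
\end{equation}
with $F_j(\emptyset)=0$. This program is convex and has compact sublevel sets. To find a feasible pair, take $J$ of cost $c(T)/\gamma^2$ that gives precision $\gamma^{-2}$ on $T$. Set $V:=(J^+)_{TT}$ and $Q:=(I+V)^{-1}$. The constraints hold by \eqref{eq:V}, and $-\log\det Q\le\tr V\le\gamma^2|T|$. Hence
\begin{equation}\label{eq:F}
0\le F_j(T)\le\gamma^2|T|+2^j\lambda\gamma^{-2}c(T).
\end{equation}
Fix a minimizer for each $j$ and each subset of $U_j$. For a general $T$, let $(J_j,Q_j)$ be the minimizer for $T\cap U_j$, and define
\[
\Gc(T):=\bigotimes_j\Nc(0,Q_j^{-1}),\qquad\Js(T):=\sum_jJ_j,\qquad\Phi(T):=\sum_j2^{-j}F_j(T\cap U_j).
\]
Then (ii) holds, and $\lambda\,\cost(\Js(T))\le\Phi(T)$.

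\emph{2. Adding one scenario.} Let $T\subset U_j$ and $i\in U_j\setminus T$. Let $(J,Q)$ and $(J',Q')$ be the minimizers for $T$ and $T\cup\{i\}$, and set $d:=F_j(T\cup\{i\})-F_j(T)$. Let $\tilde Q$ be the inverse covariance of the marginal of $\Nc(0,Q'^{-1})$ on $T$. Since $\tilde Q\preceq Q'$, the pair $(J',\tilde Q)$ is feasible for $T$. Moreover, $\det Q'=Q'_{ii}\det\tilde Q\le\det\tilde Q$. The optimality of $(J,Q)$ along the segment towards $(J',\tilde Q)$, and the convexity of the cost, give
\[
\tr(Q^{-1}\tilde Q)-|T|\le2^j\lambda\,(\cost(J')-\cost(J)).
\]
Therefore
\[
2\,\KL\big(\Nc(0,Q^{-1})\,\|\,\Nc(0,\tilde Q^{-1})\big)=\tr(Q^{-1}\tilde Q)-|T|+\log\det Q-\log\det\tilde Q\le d .
\]
In particular $d\ge0$. By \eqref{eq:constr}, a vector with law $\Nc(0,Q'^{-1})$ can be written as $\xi+Z$, where $\xi$ is standard Gaussian, $Z$ is independent of $\xi$ and $\E[(Z^i)^2]\le\gamma^2$. Deleting $Z^i$ from the $i$-th coordinate changes the law by at most $\E|Z^i|/2\le\gamma/2$ in total variation, and turns it into $\Nc(0,\tilde Q^{-1})\otimes\Nc(0,1)$. With Pinsker's inequality, we obtain
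\begin{equation}\label{eq:stab}
\TV\big(\Nc(0,Q'^{-1}),\ \Nc(0,Q^{-1})\otimes\Nc(0,1)\big)\le(\sqrt d+\gamma)/2 .
\end{equation}

\emph{3. The set.} Let $f(s):=\E[\Phi(S[s\nu])]$ for $s\in[1,2]$. We have $\E[c(S[s\nu])]\le2\Lambda_1\phi$, so that \eqref{eq:F} gives
\[
0\le f(s)\le2\gamma^2\sum_i2^{-j_i}\nu_i+2(\bar\jmath+1)\lambda\gamma^{-2}\Lambda_1\phi=3\gamma^2 .
\]
Hence $f'(s)\le3\gamma^2$ for some $s\in[1,2]$. We take $S:=S[s\nu]$. Differentiating the inclusion probabilities yields
\[
f'(s)=\sum_i\nu_i\,\E[\Phi(S\cup\{i\})-\Phi(S)]=\E[d_a],\quad\mbox{where } d_a:=2^{j_a}\big(\Phi(S\cup\{a\})-\Phi(S)\big).
\]
On $\{a\notin S\}$, $d_a$ is the quantity $d$ of Step 2 for $T=S\cap U_{j_a}$ and $i=a$, and the other factors of $\Gc$ are not affected by $a$. By \eqref{eq:stab}, the left-hand side of (iv) is at most $(\sqrt3+1)\gamma/2\le2\gamma$.

Next, $\E[\Phi(S\cup\{a\})]\le f(s)+\E[d_a]\le6\gamma^2$, and $6\gamma^2/\lambda=\Lambda_2\phi$. This gives (iii). Finally, a guess for $S$ yields a guess for $S[\nu]$ with the same success probability, by first adding an independent copy of $S[(s-1)\nu]$ to its input. Thus (i) follows from Lemma \ref{lem:hide}.
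\end{proof}

\subsection{The information on one loss}

When the other losses are Gaussian, what a strategy learns about one scenario is controlled by the precision given to that scenario. In the next lemma, $a$ is fixed.

\begin{lemma}\label{lem:one}
Let $\Theta$ be a non-degenerate Gaussian vector of $\R^n$ with inverse covariance $\preceq\bar J$. Run a strategy on the book obtained from $\Theta$ by replacing its $a$-th coordinate by $x\in\R$. Let $\P^x$ be the joint law of the seed and of $Y_1,\dots,Y_\ell$. Then, for all $t>0$,
\[
\TV(\P^0,\P^x)\le\P^0\big[p_a(\bar J+J_1+\dots+J_\ell)>t\big]+|x|\sqrt t/2 .
\]
\end{lemma}

\begin{proof}
First let $J_1,\dots,J_\ell$ be deterministic, and write $k(J_1,\dots,J_\ell)$ for $\KL(\P^0\|\P^x)$. Let $\Pi$ set the $a$-th coordinate to zero. If $h^a=1$, the book under $\P^x$ is $\Pi(\Theta-xh)+xh$. Compare the law of $(\Theta,Y_1,\dots,Y_\ell)$ for the value $0$ with that of $(\Theta-xh,Y_1,\dots,Y_\ell)$ for the value $x$. By the chain rule, their relative entropy is at most $\frac{x^2}2h^\top(\bar J+J_1+\dots+J_\ell)h$. Dropping the first component and minimizing over $h$, we get
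\begin{equation}\label{eq:k}
k(J_1,\dots,J_\ell)\le\tfrac12x^2\,p_a(\bar J+J_1+\dots+J_\ell).
\end{equation}

Now let the strategy be adaptive. By Bayes' formula, the law of $Y_u$ given the past is the same as if the realized $J_1,\dots,J_u$ had been fixed in advance. Under $\P^0$ and $\P^x$, these conditional laws are Gaussian with the same covariance, and the difference of their means depends only on $x$ and $J_1,\dots,J_u$. Their relative entropy is therefore $k(J_1,\dots,J_u)-k(J_1,\dots,J_{u-1})$. Summing over $u$ gives $\KL(\P^0\|\P^x)=\E^0[k(J_1,\dots,J_\ell)]$.

Let $E$ be the event in the statement. We may assume that $p_a(\bar J)\le t$, since otherwise $E$ is certain. Stop the strategy just before the first launch that would bring $p_a(\bar J+J_1+\dots+J_u)$ above $t$. By \eqref{eq:k} and Pinsker's inequality, the two laws of the stopped observations are within $|x|\sqrt t/2$ in total variation. These observations determine whether $E$ occurs, and coincide with the original ones outside $E$. Hence $\P^0[A]\le\P^0[E]+\P^x[A\setminus E]+|x|\sqrt t/2$ for every event $A$.
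\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

Set $q:=(D/m^3)^{1/L}$ and $b:=4\sqrt{\log(2n/\gamma)}$. If $C\ge e$, then \eqref{eq:cond} implies $q\ge e$, and so $L\le\log n$. Thus $\bar\jmath$ and $b^2$ are $O(\log n)$, and $\Lambda_2=O(L^6(\log n)^4)$. For $C$ large enough, \eqref{eq:cond} gives
\begin{equation}\label{eq:q}
q\ge24\rho Lb^2\Lambda_2/\gamma^3 .
\end{equation}
The problem is invariant under $(\mu,\eps,K)\mapsto(s\mu,s\eps,K/s^2)$, so it suffices to treat $K:=3\rho L/\gamma$. Fix a strategy with $L$ launches and this budget.

\medskip
\emph{1. The pyramid.} Set $\Delta_u^2:=Dq^{-u}$ and $\phi_u:=\Delta_u^2/\Lambda_2$ for $0\le u<L$, and $\Delta_L^2:=m$. For $0<u<L$, we have $1\le\phi_u\le D/\Lambda_2$ by \eqref{eq:q}. Let $(S_u,\Gc_u,\Js_u)$ be given by Proposition \ref{prop:level} with $\phi=\phi_u$, the sets $S_u$ being independent.

The two extreme levels are deterministic. We take $S_0:=\all$, and we let $S_L$ consist of $m$ scenarios with the smallest $\sigma_i$, in the original units. For $u\in\{0,L\}$, let $\Js_u(S_u)$ give precision one on $S_u$ at cost $c(S_u)$, and let $\Gc_u(S_u)$ be the centered Gaussian law with the covariance $V$ of \eqref{eq:V}. For all $u\le L$, the law $\Gc_u(S_u)$ then satisfies (ii), and
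\begin{equation}\label{eq:mean}
\E[c(S_u)]\le\Delta_u^2,\qquad\E[\cost(\Js_u(S_u))]\le\Delta_u^2 .
\end{equation}
By \eqref{eq:pi}, the event $\Omega_0:=\{a\notin S_1\cup\dots\cup S_L\}$ fails with probability at most $\sum_{u\ge1}q^{-u}\le\gamma$.

Given the sets, draw independent vectors $W_u\sim\Gc_u(S_u)$. Let $u(i):=\max\{u:i\in S_u\}$ and
\[
\Theta^i:=\begin{cases}\Delta_{u(i)}\,(W^i_{u(i)}-b)&\mbox{if }u(i)<L,\\[2pt] \Delta_L\,(W^i_L+b)&\mbox{if }u(i)=L.\end{cases}
\]
For $0\le\ell<L$, let $\Theta_\ell$ be built in the same way, with $S_\ell$ replaced by $S_\ell\cup\{a\}$. Thus $\Theta_0=\Theta$. Given $\omega:=(a,S_1,\dots,S_{L-1})$, the vector $\Theta_\ell$ is Gaussian, and its inverse covariance is bounded by
\[
\bar J_\ell:=\Delta_\ell^{-2}\Js_\ell(S_\ell\cup\{a\})+\sum_{u\ne\ell}\Delta_u^{-2}\Js_u(S_u).
\]
By (iii), \eqref{eq:mean} and Markov's inequality,
\begin{equation}\label{eq:Jbar}
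\P[\cost(\bar J_\ell)>K]\le(L+1)/K\le\gamma .
\end{equation}

Let $\Q_\ell$ be the joint law of $\omega$, the seed and the observations when the book is $\Theta_\ell$. Let $\P_\ell^x$ be their law when the $a$-th coordinate of this book is replaced by $x$. For $\ell\ge1$ and on $\Omega_0$, replacing $\Gc_\ell(S_\ell\cup\{a\})$ by $\Gc_\ell(S_\ell)\otimes\Nc(0,1)$ turns $\Theta_\ell$ into the vector $\Theta$ with its $a$-th coordinate replaced by an independent variable $X_\ell\sim\Nc(-b\Delta_\ell,\Delta_\ell^2)$. It follows from (iv) that, for $1\le\ell<L$ and all $x$,
\begin{equation}\label{eq:hyb}
\TV(\P_\ell^x,\P_0^x)\le3\gamma,\qquad\TV\big(\Q_\ell,\ \E[\P_0^{X_\ell}]\big)\le3\gamma ,
\end{equation}
where $\E[\P_0^{X_\ell}]$ is the mixture over the law of $X_\ell$.

\medskip
\emph{2. A member of a level is not priced finely.} For $0\le\ell\le L$, set $R_\ell:=4b\sqrt{Dq^{-\ell}}$ and $t_\ell:=(2\gamma/R_\ell)^2$. Let $\Fc_\ell$ be generated by $\omega$, the seed and $Y_1,\dots,Y_\ell$. For $\ell<L$, define
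\[
B_\ell:=\{i:\ p_i(\bar J_\ell+J_1+\dots+J_{\ell+1})>t_{\ell+1}\},\qquad E_\ell:=\{a\in B_\ell\}\in\Fc_\ell .
\]
When $\cost(\bar J_\ell)\le K$, the definition of $c$ and \eqref{eq:q} give
\[
c(B_\ell)\le\frac{2K}{t_{\ell+1}}=\frac{24\rho Lb^2\Delta_\ell^2}{\gamma^3q}\le\phi_\ell .
\]
Let $\ell\ge1$. Under $\Q_\ell$, the set $B_\ell$ can be simulated from $S_\ell\cup\{a\}$ alone: draw the other levels, draw the book, and run the strategy. Replacing $B_\ell$ by the empty set when $\cost(\bar J_\ell)>K$, we obtain a $\phi_\ell$-guess. By (i) and \eqref{eq:Jbar},
\begin{equation}\label{eq:E}
\Q_\ell[E_\ell]\le6\gamma .
\end{equation}
The set $B_0$ depends only on the levels and on the seed, so it is independent of $a$. By \eqref{eq:pi} and \eqref{eq:Jbar}, $\P_0^0[E_0]\le\phi_0/D+\gamma\le2\gamma$.

\medskip
\emph{3. Induction on the launches.} Let $\tau_\ell$ be the supremum, over $|x|\le R_\ell$, of the total variation distance between $\P_0^0$ and $\P_0^x$ on $\Fc_\ell$. Clearly $\tau_0=0$. For $1\le\ell<L$, we have $\P[|X_\ell|>R_\ell]\le\gamma$. Using \eqref{eq:hyb} twice, and then \eqref{eq:E},
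\[
\P_\ell^0[E_\ell]\le\P_0^0[E_\ell]+3\gamma\le\E\big[\P_0^{X_\ell}[E_\ell]\big]+\tau_\ell+4\gamma\le\Q_\ell[E_\ell]+\tau_\ell+7\gamma\le\tau_\ell+13\gamma .
\]
The resulting bound also holds for $\ell=0$, by Step 2. Apply Lemma \ref{lem:one} conditionally on $\omega$, with $\Theta_\ell$, $\bar J_\ell$, $t_{\ell+1}$ and the first $\ell+1$ launches. For $|x|\le R_{\ell+1}$, it shows that $\P_\ell^0$ and $\P_\ell^x$ are within $\tau_\ell+14\gamma$ on $\Fc_{\ell+1}$. By \eqref{eq:hyb}, $\tau_{\ell+1}\le\tau_\ell+20\gamma$. We conclude that
\begin{equation}\label{eq:final}
\TV\big(\P_0^{-R_L},\P_0^{R_L}\big)\le2\tau_L\le40L\gamma=2/5 .
\end{equation}

\medskip
\emph{4. Back to the Expected Shortfall.} We return to the original units, $\mu^i=\sigma_i\theta^i$. Set $\sigma_*:=\max_{i\in S_L}\sigma_i$ and $\eps:=b\Delta_L\sigma_*$, which does not depend on the strategy. Note that $R_L=4bm\Delta_L$. Let $\Omega_1$ be the event that $\Omega_0$ holds, that $|W^i_{u(i)}|\le b/2$ for all $i$, and that
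\[
1+\sum_{u\le L}c(S_u)/\Delta_u^2\le3L/\gamma=K/\rho .
\]
The second condition fails with probability at most $2ne^{-b^2/16}=\gamma$. By \eqref{eq:mean}, the third one fails with probability at most $\gamma$. Hence $\P[\Omega_1]\ge1-3\gamma$.

On $\Omega_1$, the losses of the scenarios of $S_L$ lie in $[0,2\eps]$, and $\mu^i\le-\sigma_i\Delta_{u(i)}$ for $i\notin S_L\cup\{a\}$. If $\theta^a=-R_L$, it follows that $\ES(\mu)\le2\eps$, that $g_i\ge\sigma_i\Delta_{u(i)}$ for all $i\ne a$, and that $g_a\ge\sigma_a$. By subadditivity, $H_\eps(\mu)\le K/\rho$. If instead $\theta^a=R_L$, then $\ES(\mu)\ge\sigma_aR_L/m\ge4\eps$, because $\sigma_a\ge\sigma_*$.

Suppose that the strategy is valid, and $\eps$-accurate at all the books with $\rho H_\eps(\mu)\le K$. The event that the upper end of its interval is at most $3\eps$ then has probability at least $1-2\delta-3\gamma$ under $\P_0^{-R_L}$, and at most $\delta+3\gamma$ under $\P_0^{R_L}$. The difference is at least $5/8-6/100>2/5$, which contradicts \eqref{eq:final}. \qed

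\begin{remark}
If all the $\sigma_i$ are equal, then $g_a\ge\eps\ge\sigma_a$ also when $\theta^a=R_L$, and both books of Step 4 satisfy $\rho H_\eps(\mu)\le K$. Validity on the other books is then not needed. The lower bound thus applies to point estimators as well, such as those of \cite{BRV}: none has an error at most $\eps/2$, with probability $1-\delta$, on all the books with $\rho H_\eps(\mu)\le K$.
\end{remark}

\section{Examples}\label{sec:ex}

Consider the common paths pricer. Since $D$ does not change when a scenario is rescaled, we may take $\Sigma$ to be a correlation matrix. Suppose that there are $k$ reference scenarios, and that every scenario has correlation at least $1-\eta$ with one of them. Then
\begin{equation}\label{eq:ex}
\max_{S\ne\emptyset}\ |S|\,\lambda_{\min}(\Sigma_{SS})\le D\le2k+4\eta n .
\end{equation}
For the upper bound, price each reference alone with effort $2$, and all the scenarios together with effort $4\eta$. The references, and the differences from them, are then estimated independently with variance at most $1/2$. For the lower bound, let $J$ give precision one to every scenario and apply \eqref{eq:V} with $T=S$. This gives $\tr(\Sigma J)\ge\tr(\Sigma_{SS}V^{-1})\ge\lambda_{\min}(\Sigma_{SS})\sum_{i\in S}1/V_{ii}$.

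For $k$ independent blocks, with correlation $1-\eta\in[0,1)$ inside each block, \eqref{eq:ex} shows that $D$ is of order $k+\eta n$. The price of $L$ launches is then $(k+\eta n)^{1/L}$, up to the factors in \eqref{eq:main}. Strong correlations make further launches less useful. The test covariance of \cite{BRV} has $k=1$, $\eta=0.4$ and $n=253$, so that $101\le D\le253$. The factor $D^{1/L}$ is at most $253$, $16$, $6.4$ and $4$ for $L=1,2,3,4$.

The same paper considers books with a linear indifference zone, $\mu^{(m)}-\mu^{(j)}\ge(j-m)\delta_0$ for $j>m$. If the variances are at most $\bar\sigma^2$, subadditivity gives
\[
H_\eps(\mu)\le\bar\sigma^2\sum_{i\le n}g_i^{-2}\le\bar\sigma^2\Big(\frac m{\eps^2}+\frac2{\eps\delta_0}\Big).
\]
The algorithm of Section \ref{sec:up} benefits from this bound without using $\delta_0$.

\section{Conclusion}

Restricting the computation of the Expected Shortfall to $L$ launches multiplies the oracle cost by $D^{1/L}$, up to powers of $\log n$ when $m$ and $\delta$ are fixed. This holds for each pricer with Gaussian errors. A simple elimination scheme attains this factor under finite variances, and no other strategy does substantially better.

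The result concerns orders of magnitude. We have not optimized the powers of $L$, $\log n$ and $m$, and the lower bound has no numerical content at $n=253$. Also, we count only the simulation cost. The program that defines $\Gamma$ has one variable per mode, so that in practice one would keep a moderate list of modes, to which both theorems apply as they stand.

\end{document}
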